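# Efficient Factorization and Learning of Many-Particle States in an Unknown Mode Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that splits a pure state of identical particles into unentangled blocks when the mode basis is unknown. The blocks are arbitrary states of definite particle number. Their number and sizes are unrestricted, and no gap is assumed. They may be hidden by any fermionic Gaussian unitary or any passive bosonic one. The key observation is that particle-number conservation forces the two-body cumulant to detect every mode that is not empty or, for fermions, full. Two-body data therefore reduce the unknown unitary to an unknown permutation, which measurements on pairs of copies resolve. As a consequence, the state can be learned in time polynomial in the system size and the number of amplitudes in its blocks. This includes arbitrary fermionic blocks on logarithmically many modes. We also show that the particle-number assumption is essential: if the blocks have only definite parity, every algorithm that measures a bounded number of copies at a time needs exponentially many copies to detect them.

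## I. Introduction

Tomography of a general many-body state takes exponential resources, so efficient learning must exploit structure. For identical particles, efficient algorithms are known for free-fermion states [1], for fermionic states prepared with logarithmically many non-Gaussian gates [2], and for Gaussian transformations of bosonic Fock states [3].

A product of blocks is perhaps the simplest structure of all. For identical particles it has a special feature: the blocks occupy orthogonal subspaces of the one-particle space, and these need not be aligned with the laboratory modes. Such states are the strongly orthogonal group functions of quantum chemistry [4]. They are the states that contain unentangled groups of particles in the sense of Ghirardi, Marinatto, and Weber [5]. They also include the output states of fermion sampling [6].

Heo, Shin, and Oh [7] showed how to learn a family of these states. Their fermionic blocks are superpositions of Fock states with disjoint occupied sets, each block holds at most $r$ particles, and the evolution conserves particle number. On $m$ modes, their algorithm uses reduced density matrices (RDMs) up to order $r$ and costs $m^{O(r)}$. They proved that lower-order RDMs do not determine the state, and they asked about overlapping occupied sets, general Gaussian evolution, and bosons. Amidi, Asadian, and Moosavian [8] treat general Gaussian evolution. They keep the disjointness condition, and they keep the bound on $r$ when only copies of the target are available.

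For qubits, Bouland, Giurgică-Tiron, and Wright [9] located an unknown product partition in polynomial time, and Hinsche, Eisert, and Carrasco [10] did so with two-copy measurements. Partitions hidden by Clifford circuits have also been studied [11, 12]. These methods rely on linear algebra over a finite field and do not apply directly to a continuous family of mode bases.

This raises the question of whether the hidden blocks of identical particles can be found at a cost that is polynomial however large and complicated the blocks are. We show that they can. The resulting learner covers arbitrary blocks of definite particle number, general fermionic Gaussian evolution, and passive bosonic evolution.

Our approach separates finding the modes from grouping them. The grouping can be invisible to all low-order RDMs. In contrast, a basis in which every mode belongs to a single block can always be found from two-body data. We diagonalize a random Gram matrix of the two-body cumulant, in the spirit of the Gram splitting of Ref. [7] and of independent component analysis [13]. A classical contraction identity for the cumulant [14] shows that this matrix is small only on modes that are almost empty or almost full. Errors on those modes barely change the state, so no gap is needed. We then group the modes by the swap tests of Refs. [9, 10].

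The contraction identity comes from particle-number conservation, and this dependence is unavoidable. For blocks that have only definite parity, one layer of unknown two-mode Gaussian gates hides the factorization from every efficient algorithm that measures a bounded number of copies at a time.

Sec. II states the results, and Sec. III explains the idea. Secs. IV and V give the algorithms, and Sec. VI proves the lower bounds. The appendices contain the remaining proofs.

## II. Problem setup and main results

### A. Fock space and state family

Consider $m$ fermionic or bosonic modes with annihilation operators $c_j$. Divide them into $n$ blocks. Block $b$ has $k_b$ modes and carries an **arbitrary** pure state $\psi_b$ with exactly $p_b$ particles. The target is

$$
\Psi=\hat U\,(\psi_1\otimes\cdots\otimes\psi_n). \tag{1}
$$

We consider two settings.

- **Passive setting (fermions or bosons).** Here $\hat Uc_j^\dagger\hat U^\dagger=\sum_iU_{ij}c_i^\dagger$ with $U\in\mathrm U(m)$.
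- **Active setting (fermions).** Here $\hat U\xi_j\hat U^\dagger=\sum_iU_{ij}\xi_i$ with $U\in\mathrm O(2m)$. The Majorana operators are defined by $c_j=(\xi_{2j-1}+\mathrm i\xi_{2j})/\sqrt2$.

The learner knows $m$, the particle statistics, and the setting. Every pure state of definite particle number has the form (1) with $n=1$. Our guarantees hold for each representation (1) of the target, including the finest ones.

Let $D_b$ be the number of amplitudes of $\psi_b$. It equals $\binom{k_b}{p_b}$ for fermions and $\binom{k_b+p_b-1}{p_b}$ for bosons. Put $D=\sum_bD_b$ and $N=\sum_bp_b$. The system size is $L=2m$ for fermions and $L=2m+N$ for bosons, where $N$ can be measured on one copy.

We write $x\lesssim y$ when $x\le L^Cy$ for an absolute constant $C$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and fidelity means squared overlap. Factors in a fermionic product always have definite parity. Running time counts elementary gates and arithmetic operations, with spectral decompositions treated as exact.

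### B. Factorization problem and main results

**Problem 1 (Factorization).** Given $\varepsilon\in(0,1)$ and copies of $\Psi$, output a Gaussian unitary $\hat V$ and a partition of $[m]$ into *cells* $S_j$ with the following properties.

1. The state $\hat V^\dagger\Psi$ has fidelity at least $1-\varepsilon$ with a product $\bigotimes_j\chi_j$ of pure states on the cells.
2. The cells can be grouped into sets $T_1,\dots,T_n$ with $|T_b|=k_b$, such that $\hat V^\dagger\Psi$ has fidelity at least $1-\varepsilon$ with
$$
\Phi=\bigotimes_b(\hat O_b\psi_b)_{T_b} \tag{2}
$$
for some Gaussian unitaries $\hat O_b$ on $k_b$ modes.

In the passive setting, $\hat V$ and the $\hat O_b$ must be passive, and each $\chi_j$ must have definite particle number.

The first property says that the output is a factorization. The second says that it is at least as fine as the hidden one.

**Theorem 1 (Factorization).** *In both settings, Problem 1 can be solved with probability at least $0.9$ using $L^{O(1)}\varepsilon^{-2}$ copies and time. At most two copies are measured together. The exponent is an absolute constant, independent of the number, sizes, and states of the blocks.*

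In particular, one can test in polynomial time whether an $N$-particle state contains two unentangled groups of particles [5] or has fidelity below $1-\varepsilon$ with every such state, for $\varepsilon\le0.1$. Run the algorithm, measure the occupations of one copy of $\hat V^\dagger\Psi$, and accept if two cells contain particles.

**Theorem 2 (Learning).** *In both settings, there is an algorithm that, with probability at least $0.9$, halts in time $(LD)^{O(1)}\varepsilon^{-2}$ and outputs $\hat V$, a partition, and explicit states $\tilde\chi_j$ such that $\hat V\bigotimes_j\tilde\chi_j$ has fidelity at least $1-\varepsilon$ with $\Psi$. It measures at most two copies together and does not need to know $D$. In the passive setting, the number of copies is*

$$
L^{O(1)}\varepsilon^{-2}+O(D/\varepsilon).
$$

The term $D/\varepsilon$ is necessary already for one block and $\hat U=I$ [15]. Theorem 2 gives polynomial-time learning in each of the following cases:

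- arbitrary fermionic blocks on $O(\log m)$ modes, for which RDMs of the block order have quasipolynomial size;
- arbitrary blocks of at most $r=O(1)$ particles on any number of modes, for which $D\le m^r$;
- arbitrary bosonic blocks on $O(1)$ modes, with polynomially many particles.

The second case contains the family of Ref. [7].

Finally, we show that both the two-copy measurements and the definite particle numbers are needed in Theorem 1. An *$\ell$-copy algorithm* works in rounds. Each round applies an arbitrary, adaptively chosen measurement to $\ell$ fresh copies and keeps only the classical outcome. The *cut test* asks it to distinguish, with probability at least $2/3$, two kinds of fermionic pure states of definite parity:

- **Yes:** a Gaussian image of a product of two states on $m/2$ modes each.
- **No:** a state with fidelity below $1/2$ with every Gaussian image of a product whose factors have at most $m/2$ modes.

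When the blocks have definite particle numbers, Theorem 1 solves this test in polynomial time with $\ell=2$.

**Theorem 3 (Necessity).** *Let $m$ be a sufficiently large multiple of four.*

*(a) A one-copy algorithm for the cut test needs $\Omega(2^{m/4}/\sqrt m)$ rounds, even if all states and blocks have definite particle numbers.*

*(b) If the blocks have only definite parity, an $\ell$-copy algorithm needs at least*

$$
\frac{1}{10\,(2^\ell\ell!)^2}\exp\!\left(\frac{m}{6\ell^24^\ell}\right)
$$

*rounds. This holds even if the Gaussian unitary is one layer of two-mode gates on known pairs.*

The bound in (b) is exponential for every fixed $\ell$ and superpolynomial for $\ell\le\frac13\log_2m$.

## III. Algorithm overview

### A. A guiding example

Encode each qubit as one fermion in a pair of modes. Let each block be a qubit state whose marginals on fewer than $w\ge2$ qubits are maximally mixed, and apply a passive unitary. The 1-RDM is $\gamma=I/2$. All RDMs of order below $w$ are independent of how the pairs are grouped into blocks, and $w$ can be proportional to the block size.

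Consider the cumulant $K$, obtained from the 2-RDM by subtracting its Wick contractions. It vanishes unless all four indices lie in one block. Since the particle number is fixed, contracting two of its indices gives $\gamma^2-\gamma=-I/4$. Hence $K$, viewed as an $m\times m^3$ matrix, has full row rank, whatever the qubit states are.

For a random positive matrix $X$, the Gram matrix

$$
Z=K(I\otimes I\otimes X)K^\dagger \tag{3}
$$

is therefore positive definite and block diagonal. Its blocks depend on independent parts of $X$, so their spectra are almost surely disjoint. Every eigenvector of $Z$ then lies in one block. In this eigenbasis the state is a product over an unknown partition of known modes, and swap tests find the partition.

### B. The cumulant of a general block product

To treat both settings together, put $d=m$ and $a_i=c_i$ in the passive setting. Put $d=2m$ and $a_i=\xi_i$ in the active setting. For $u\in\mathbb C^d$, let $a[u]=\sum_i\bar u_ia_i$, so that $\hat Ua[u]\hat U^\dagger=a[Uu]$. Let $P_b$ project onto the image under $U$ of the coordinates of block $b$.

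Define

$$
\gamma_{ij}=\langle a_j^\dagger a_i\rangle,\qquad W=\gamma+s\gamma^2\ge0,
$$

where $s=1$ for bosons and $s=-1$ for fermions. In the active setting, $\gamma^T=\bar\gamma=I-\gamma$. The cumulant is

$$
K_{ijkl}=\begin{cases}
\langle c_k^\dagger c_l^\dagger c_jc_i\rangle-\gamma_{ik}\gamma_{jl}-s\gamma_{il}\gamma_{jk}&\text{(passive)},\\[2pt]
\langle\xi_i\xi_j\xi_k\xi_l\rangle-\gamma_{ji}\gamma_{lk}+\gamma_{ki}\gamma_{lj}-\gamma_{li}\gamma_{kj}&\text{(active)}.
\end{cases}
$$

We regard $K$ as a $d\times d^3$ matrix with row index $i$.

**Lemma 1 (Cumulant identities).** *The matrix $\gamma$ commutes with every $P_b$, and*

$$
K=\sum_bP_bK(\bar P_b\otimes P_b\otimes P_b),\qquad KK^\dagger\ge W^2/m. \tag{4}
$$

*In the active setting, $K$ is real. Moreover, there is a real orthogonal antisymmetric matrix $J$ commuting with $\gamma$ such that*

$$
\sum_{k,l}K_{ijkl}J_{kl}=2(WJ)_{ij}. \tag{5}
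$$

The proof is in App. B. In general, $W$ can have arbitrarily small eigenvalues, and then some eigenvectors of $Z$ cannot be estimated. However, $W$ also controls how much the state changes when those vectors change. The next section uses this cancellation.

## IV. Recovering the modes

The real and imaginary parts of the second and fourth moments are expectations of observables on at most four modes. These observables have norm at most $L^2$ on the relevant sector. By Hoeffding's inequality, $L^{O(1)}\eta^{-2}$ single-copy measurements give, with probability at least $0.99$, estimates satisfying

$$
\|\tilde\gamma-\gamma\|_2\le\eta,\qquad\|\tilde K-K\|_2\le\eta. \tag{6}
$$

We take $\tilde\gamma$ Hermitian. In the active setting, we also take $\tilde\gamma^T=I-\tilde\gamma$ and $\tilde K$ real.

**Algorithm 1 (Mode recovery).**

1. **Separate the occupations.** For fermions, choose $\theta\in[1/4,1/3]$ at distance at least $1/(48d)$ from the spectrum of $\tilde\gamma$. This is possible because the excluded intervals have total length at most $1/24$. Define *windows* as the following spectral subspaces of $\tilde\gamma$.

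   | Case | Windows |
   |---|---|
   | Passive bosons | low: the whole space |
   | Passive fermions | low: below $\theta$; high: above $\theta$ |
   | Active fermions | low: below $\theta$; middle: between $\theta$ and $1-\theta$ |

   In the active setting, the remaining subspace is the complex conjugate of the low window.

2. **Diagonalize a random Gram matrix.** Draw a standard Gaussian element $G$ of the Hermitian $d\times d$ matrices with the Hilbert–Schmidt inner product. In the active setting, use real symmetric matrices. Set $X=I+G/(20d)$ and $\tilde Z=\tilde K(I\otimes I\otimes X)\tilde K^\dagger$. In each window, compute an orthonormal eigenbasis $\{u_i\}$ of the compression of $\tilde Z$. Choose it real in the middle window.

3. **Pair the middle vectors (active setting only).** Let $\tilde K(u_i,u_j)$ be the matrix obtained by contracting the first two indices with $u_i$ and $u_j$. Join two middle vectors if $\|\tilde K(u_i,u_j)\|_2\ge\tau:=1/(10m^2)$. Pair the vectors arbitrarily within each connected component, failing if a component has odd size. Replace each pair by $(u_i+\mathrm iu_j)/\sqrt2$.

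4. **Return the unitary.** The resulting $m$ vectors $u$ define canonical annihilation operators $a[u]$. Return a Gaussian unitary $\hat V$ such that these are the operators $\hat Vc_j\hat V^\dagger$.

**Proposition 1 (Reduction to a permutation).** *Suppose (6) holds with $\eta\le L^{-C}$, for a sufficiently large absolute constant $C$. With probability at least $0.98$, Algorithm 1 returns $\hat V$ such that*

$$
\|\hat V^\dagger\Psi-\Phi\|^2\lesssim\eta
$$

*for some partition $T_1,\dots,T_n$ of $[m]$ and some $\Phi$ of the form (2). In the passive setting, all the unitaries are passive. In the active setting, $\Phi$ has at most $5\min\{p_b,k_b-p_b\}$ particles in $T_b$.*

The proof is in App. C.

## V. Locating and learning the blocks

### A. Grouping the modes

Write $\phi=\hat V^\dagger\Psi$. On two copies of $\phi$, measure the parity $y_j$ of the occupation of each mode $(c_j^{(1)}-c_j^{(2)})/\sqrt2$. For $x\in\mathbb F_2^m$, the sign $(-1)^{x\cdot y}$ is the measured eigenvalue of the passive unitary $F_x$ that exchanges the two copies on the support of $x$ [16].

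**Algorithm 2 (Grouping).** Set $\alpha=\varepsilon/(4m^3)$ and $M=\lceil(m+5)/\alpha\rceil$. Collect outcomes $y^{(0)},\dots,y^{(M)}$ and compute the linear space

$$
\mathcal N=\{x\in\mathbb F_2^m:\ x\cdot y^{(0)}=\cdots=x\cdot y^{(M)}\}.
$$

Put $i$ and $j$ in the same cell if $x_i=x_j$ for all $x\in\mathcal N$.

This is the method of Refs. [9, 10]. As in Ref. [11], we allow it to return approximate cuts in addition to the exact ones.

**Lemma 2.** *With probability at least $0.99$, the marginal of $\phi$ on every cell has an eigenvalue at least $1-\varepsilon/m$.*

*Proof.* Suppose both values of $x\cdot y$ have probability at least $\alpha$. Then $x\in\mathcal N$ with probability at most $(1-\alpha)^M\le e^{-m-5}$. By a union bound, with probability at least $0.99$ every $x\in\mathcal N$ satisfies

$$
\|F_x\phi^{\otimes2}\mp\phi^{\otimes2}\|\le2\sqrt\alpha
$$

for one choice of sign.

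The all-ones vector belongs to $\mathcal N$. By taking basis vectors or their complements, we can therefore write each cell $S$ as the intersection of the supports of some $x_1,\dots,x_r\in\mathcal N$, with $r\le m$.

For the analysis, take copies $0,\dots,r$. For $t=1,\dots,r$ in order, apply $F_{x_t}$ to copies $t-1$ and $t$. The result is within $2r\sqrt\alpha$ of $\pm\phi^{\otimes(r+1)}$, so the last copy has fidelity at least $1-4r^2\alpha$ with $\phi$.

A mode of copy $0$ reaches the last copy exactly when it lies in $S$. The last copy is thus in a product state $\rho_S\otimes\sigma$, where $\rho_S$ is the marginal of $\phi$. Hence $\|\rho_S\|\ge1-4m^2\alpha=1-\varepsilon/m$. ∎

*Proof of Theorem 1.* Run Algorithm 1 with $\eta=\varepsilon/L^{C'}$. By Proposition 1, a large enough absolute constant $C'$ ensures

$$
\|\phi-\Phi\|^2\le10^{-4}/(2M+2)\le\varepsilon.
$$

Then run Algorithm 2.

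Let $\chi_j$ be a top eigenvector of the marginal on $S_j$. The marginal commutes with the particle number in the passive setting and with parity in the active setting. We choose $\chi_j$ in a corresponding sector. The projectors onto the $\chi_j$ commute, so Lemma 2 and a union bound give property 1.

For the indicator $x$ of $T_b$, the state $\Phi^{\otimes2}$ is an eigenvector of $F_x$. If the samples came from $\Phi$, all these indicators would lie in $\mathcal N$, and each $T_b$ would be a union of cells. The $2M+2$ copies of $\phi$ are within trace distance $\sqrt{2M+2}\,\|\phi-\Phi\|\le0.01$ of as many copies of $\Phi$. This gives property 2.

The failure probabilities sum to at most $0.05$, and the cost is $L^{O(1)}\varepsilon^{-2}$. ∎

### B. Learning the factors

We use the following result [17]. A state in dimension $k$ can be estimated to operator-norm error $e\le1$, with failure probability $\delta$, from $O((k+\log(1/\delta))/e^2)$ single-copy measurements in random bases, with polynomial processing. If its top eigenvalue is at least $3/4$, the Davis–Kahan theorem then gives its top eigenvector with infidelity $O(e^2)$.

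*Proof of Theorem 2.* Put

$$
\beta=\frac{\varepsilon}{100m},\qquad M'=\lceil\beta^{-1}\ln(100m)\rceil,\qquad\varepsilon'=\frac{10^{-4}}{M'}.
$$

Run the factorization algorithm with accuracy $\varepsilon'$. It succeeds with probability at least $0.95$. We first find a small space $\mathcal K_j$ that nearly contains $\chi_j$.

*Passive setting.* Let $\mathcal K_j$ be the particle-number sector of $\chi_j$ on $S_j$. One occupation measurement identifies all these sectors with probability at least $1-\varepsilon'$. Since $\bigotimes_j\chi_j$ has nonzero overlap with $\Phi$, the particle numbers of the cells in $T_b$ sum to $p_b$. Thus $\prod_{S_j\subseteq T_b}\dim\mathcal K_j\le D_b$, which implies $\sum_j\dim\mathcal K_j\le D+m$.

*Active setting.* Measure the occupations of $M'$ copies, and let $q_j$ be the largest particle number seen in $S_j$. Let $\mathcal K_j$ be spanned by the Fock states on $S_j$ that have at most $q_j$ particles and the parity seen in the first sample. With probability at least $0.97$, the following hold for all $j$:

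- The observed parity is that of $\chi_j$.
- The weight of $\phi$ with more than $q_j$ particles in $S_j$ is at most $\beta$. This uses $m(1-\beta)^{M'}\le0.01$.
- If $S_j\subseteq T_b$, then $q_j\le5p$, where $p=\min\{p_b,k_b-p_b\}$. This uses Proposition 1 and the fact that the $M'$ copies are within trace distance $0.01$ of copies of $\Phi$.

In that case

$$
\dim\mathcal K_j\le\sum_{i\le5p}\binom{k_b}{i}\le\Big(\sum_{i\le p}\binom{k_b}{i}\Big)^5\le(mD)^5.
$$

*Tomography.* In either setting, $\chi_j$ has weight at most $2\beta$ outside $\mathcal K_j$. The marginal conditioned on $\mathcal K_j$ thus has fidelity at least $(1-\varepsilon')(1-2\beta)^2\ge1-5\beta$ with $\chi_j$. Its top eigenvector $\chi_j'$ has fidelity at least $1-10\beta$ with $\chi_j$.

Measure the projectors onto the $\mathcal K_j$ and perform tomography on all cells in parallel. With probability at least $0.99$, using $t$ copies gives estimates $\tilde\chi_j$ of $\chi_j'$ with infidelities $O((\dim\mathcal K_j+\log(2m))/t)$. These sum to at most $\varepsilon/4$ for

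$$
t=O\Big(\varepsilon^{-1}\Big(m\log(2m)+\sum_j\dim\mathcal K_j\Big)\Big).
$$

The trace distance from $\phi$ to $\bigotimes_j\tilde\chi_j$ is then at most $\sqrt{\varepsilon'}+\sqrt{\varepsilon/10}+\sqrt\varepsilon/2<\sqrt\varepsilon$. ∎

There is no conflict with the RDM-order lower bound of Ref. [7]. The high-order information is still measured, but only inside cells that have already been identified.

## VI. Necessity of joint measurements and definite particle numbers

We use three lemmas, proved in App. D. The first follows the one-sided likelihood method of Ref. [18], and part (a) of Theorem 3 is a variant of known single-copy lower bounds [18, 19]. Part (b) is in the spirit of the bounds on coset-state measurements in Ref. [20].

**Lemma 3 (Resampling).** *Let the input be a Haar-random state in dimension $\Delta$, or a fixed unitary image of a product of two independent such states. Resampling the Haar states in every round changes the transcript of a $\nu$-round, $\ell$-copy algorithm by at most $\ell^2\nu^2/\Delta$ in total variation distance.*

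**Lemma 4 (No instances).** *A Haar-random state in a subspace of definite parity and dimension at least $2^m/m^2$ is a No instance with probability $1-o(1)$.*

For the third lemma, set $\mu=m/2$ and label the modes $A_1,B_1,\dots,A_\mu,B_\mu$. Let $\hat U=\prod_i\hat U_i$, where $\hat U_i$ implements an independent Haar-random element of $\mathrm{SO}(4)$ on the pair $A_i,B_i$.

Let $\mathsf H\subset\mathrm O(\ell)$ be the group of signed permutations, so that $|\mathsf H|=2^\ell\ell!$. For $h\in\mathsf H$, let $\hat h_A$ be the passive unitary on $\ell$ copies that applies $h$ to the copy index of every $A$ mode. Define $\hat h_B$ likewise, and put $\hat h_U=\hat U^{\otimes\ell}\hat h_A\hat U^{\dagger\otimes\ell}$.

**Lemma 5 (Uncertainty about a random cut).** *Let $w$ be a random unit vector, independent of $U$, with $\mathbb E|w\rangle\langle w|\le\kappa\,2^{-m\ell}I$. For every $h\ne I$,*

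$$
\mathbb E_{w,U}|\langle w,\hat h_Uw\rangle|\le\kappa\exp\!\left(-\frac{m}{6\ell^24^\ell}\right).
$$

*Proof of Theorem 3.* (a) Let $\mathcal K$ be the half-filled sector on $m/2$ modes. Its dimension satisfies $\Delta\ge2^{m/2}/m$. Compare a product of two Haar states in $\mathcal K$ with one Haar state in $\mathcal K\otimes\mathcal K$. The first is a Yes instance, and Lemma 4 applies to the second. After resampling, both supply the same maximally mixed state in every round. Lemma 3 therefore forces $\nu^2=\Omega(\Delta)$.

(b) Compare $\hat U(\psi_A\otimes\psi_B)$ with a Haar-random even state on all $m$ modes. Here $\psi_A$ and $\psi_B$ are independent Haar-random even states, each in dimension $\Delta=2^{\mu-1}$. The full even space has dimension $2\Delta^2$, and Lemma 4 applies to it.

Suppose that the number $\nu\ge1$ of rounds is below the stated bound. Then $4^\ell\le m$ and $\nu\le e^{m/24}$. By Lemma 3, we may resample the Haar states in every round, keeping $U$ fixed, at a cost $o(1)$.

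The averages of $\hat h_A$, $\hat h_B$, and $\hat h_A\hat h_B$ over $\mathsf H$ are the projectors $\Pi_A$, $\Pi_B$, and $\Pi$ onto the symmetric powers of the respective even spaces. They satisfy $\Pi_A\Pi_B=\Pi_A\Pi$, and $\hat U^{\otimes\ell}$ commutes with $\Pi$. The states supplied in one round are therefore

$$
\rho_0=\frac{\Pi}{\operatorname{Tr}\Pi},\qquad
\rho_U=\lambda\sum_{h\in\mathsf H}\hat h_U\,\rho_0,\qquad
\lambda=\frac{\binom{2\Delta^2+\ell-1}{\ell}}{|\mathsf H|\binom{\Delta+\ell-1}{\ell}^2}=1+O(\ell^2/\Delta).
$$

Also, $\rho_0\le|\mathsf H|\,2^{-m\ell}I$.

Compress a measurement to the range of $\Pi$ and refine it into elements proportional to $|w\rangle\langle w|$, with unit vectors $w$. Under $\rho_0$, the outcome satisfies $\mathbb E|w\rangle\langle w|=\rho_0$. The likelihood ratio of $\rho_U$ to $\rho_0$ is $\lambda\sum_h\langle w,\hat h_Uw\rangle$. By Lemma 5, the total variation distance in one round, averaged over $U$, is at most

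$$
O(\ell^2/\Delta)+|\mathsf H|^2\exp\!\left(-\frac{m}{6\ell^24^\ell}\right).
$$

Replace $\rho_0$ by $\rho_U$ one round at a time, starting from the last. At each replacement, the preceding history is generated from $\rho_0$, so the chosen measurement is independent of $U$. The bound thus applies to every round. The two transcripts differ by at most $1/10+o(1)$, whereas the test requires $1/3-o(1)$. ∎

## VII. Discussion

The product structure of a pure state of identical particles can be found in polynomial time, however large its blocks are. Learning the state then costs only as much as learning the blocks, up to a polynomial overhead. The RDM order needed to determine a state therefore does not govern the cost of finding its blocks.

Several questions remain open. We have not optimized the exponent of $L$, and the optimal copy complexity of factorization is unknown. Our bosonic results do not include squeezing, and we have not treated noise at a constant rate per mode. For blocks with only definite parity, Theorem 3 leaves open whether joint measurements on many copies permit polynomial-time factorization. It also leaves open whether such blocks can be learned in polynomial time when they have logarithmic size.

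## Appendix A: Mathematical preliminaries

We use the following standard facts [21, 22].

- **Hoffman–Wielandt.** The ordered eigenvalue lists of Hermitian matrices $A$ and $B$ differ by at most $\|A-B\|_2$ in Euclidean norm.
- **Davis–Kahan.** If the endpoints of an interval are at distance at least $g$ from both spectra, the spectral projectors of $A$ and $B$ for that interval differ by at most $\|A-B\|_2/g$ in Hilbert–Schmidt norm.
- **Araki–Yamagami.** For arbitrary matrices, $\|(A^\dagger A)^{1/2}-(B^\dagger B)^{1/2}\|_2\le\sqrt2\|A-B\|_2$.
- The square root is operator monotone, and the polar factor of a square matrix is a nearest unitary to it in Hilbert–Schmidt norm.

Part (a) of the next lemma, and the polar estimate in App. C 3, adapt arguments from Ref. [7].

**Lemma 6 (Changing modes).**

*(a) Consider a set of modes that holds at most $L$ particles in a pure state $\Psi$ and has 1-RDM $\omega$. For a unitary $Q$ on these modes, its passive implementation satisfies $\|\hat Q\Psi-\Psi\|^2\le L\|(Q-I)\omega^{1/2}\|_2^2$.*

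*(b) If $Q\in\mathrm O(2m)$ and $\|Q-I\|_2<1$, its fermionic implementation has a phase for which $\|\hat Q-I\|\le m\|Q-I\|_2$.*

*Proof.* (a) Let $\omega_q$ be the contribution to $\omega$ from the component with $q\ge1$ particles in these modes. On that component, $\hat Q$ acts as $Q^{\otimes q}$. Replacing its factors by $I$ one at a time gives $q$ terms, each of squared norm $\|(Q-I)\omega_q^{1/2}\|_2^2/q$. The squared error is therefore at most $q\|(Q-I)\omega_q^{1/2}\|_2^2$. Sum over the orthogonal components.

(b) The matrix $Q$ is a product of at most $m$ plane rotations, with angles $|\varphi|\le(\pi/2)\|Q-I\|_2$. Each has an implementation within $|\varphi|/2$ of the identity. ∎

## Appendix B: Cumulant identities

*Proof of Lemma 1.* In the input basis, a moment vanishes unless it conserves the particle number of every block (passive setting) or the parity of every block (active setting). Hence $\gamma$ is block diagonal.

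A nonzero fourth moment that involves more than one block has two operators in each of two blocks. It factorizes into second moments and is canceled by its Wick contraction. For all other index patterns involving several blocks, the Wick contractions vanish as well. Thus $K$ is supported within blocks. Under the evolution,

$$
\gamma\mapsto U\gamma U^\dagger,\qquad K\mapsto UK(U^T\otimes U^\dagger\otimes U^\dagger).
$$

This proves the block structure.

In the passive setting, $\sum_j\langle c_k^\dagger c_j^\dagger c_jc_i\rangle=(N-1)\gamma_{ik}$. Therefore

$$
\sum_jK_{ijkj}=(N-1)\gamma_{ik}-N\gamma_{ik}-s(\gamma^2)_{ik}=-W_{ik}.
$$

Contract with $\bar u_i$ and apply Cauchy–Schwarz to the sum over $j$. This gives $\|Wu\|^2\le m\|K^\dagger u\|^2$.

In the active setting, the anticommutation relations make $K$ totally antisymmetric. Complex conjugation reverses its four indices, which is an even permutation, so $K$ is real.

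The evolved number operator is $m/2+(\mathrm i/2)\sum_{k,l}J_{kl}\xi_k\xi_l$, with $J$ real, orthogonal, and antisymmetric. Since $\Psi$ is an eigenvector of this operator, $J$ commutes with $\gamma$. For the same reason, the first two terms of $K_{ijkl}$ cancel when contracted with $J_{kl}$. Each of the other two terms gives $(\gamma^TJ\gamma)_{ij}=(WJ)_{ij}$. This proves (5). Cauchy–Schwarz and $\|J\|_2^2=2m$ then give $4\|Wu\|^2\le2m\|K^\dagger u\|^2$. ∎

## Appendix C: Proof of the mode-recovery guarantee

### 1. Aligning the windows

Let $\tilde R$ range over the window projectors, including the conjugate of the low window in the active setting. Let $R$ be the corresponding spectral projectors of $\gamma$, with the same threshold. For small $\eta$, the thresholds are at distance at least $1/(96d)$ from both spectra. Hence $\|\tilde R-R\|_2\lesssim\eta$.

The matrix $A=\sum\tilde RR$ satisfies $\|A-I\|_2\lesssim\eta$ and $AR=\tilde RA$, and $A^\dagger A$ commutes with every $R$. Its polar factor $Q_0$ therefore satisfies

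$$
Q_0RQ_0^\dagger=\tilde R,\qquad\|Q_0-I\|_2\lesssim\eta.
$$

In the active setting, $A$ and $Q_0$ are real.

By Lemma 6, $\|\hat Q_0\Psi-\Psi\|\lesssim\eta$. The state $\hat Q_0\Psi$ has the form (1), satisfies (6) with errors $\lesssim\eta$, and does not depend on $G$. We replace $\Psi$ by this state. From now on, **the computed windows are exact spectral subspaces of $\gamma$**. Their projectors commute with every $P_b$.

Define a weight $\omega$ on each window. It is $\gamma$ on the low window, $I-\gamma$ on the high window, and $I$ on the middle window. Since $\theta\in[1/4,1/3]$,

$$
\omega\le6W\quad\text{on every window}. \tag{7}
$$

### 2. Separating the spectra

Since $\mathbb E\|G\|_2^2\le d^2$, Markov's inequality gives

$$
I/2\le X\le3I/2 \tag{8}
$$

with probability at least $0.99$. By (4), the exact Gram matrix (3) is block diagonal, with blocks

$$
Z_b=P_bK(I\otimes I\otimes P_bXP_b)K^\dagger P_b.
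$$

We separate their spectra by averaging over one parameter, as in Wegner's estimate [23].

**Lemma 7 (Relative gaps).** *Put $\zeta=1/(9000d^4)$. With probability at least $0.98$, (8) holds together with the following property. If $z\le z'$ are eigenvalues of the compressions of two different $Z_b$ to the same window, then $z'\ge(1+\zeta)z$.*

*Proof.* The coefficient $g$ of $G$ along $P_b/\sqrt{\operatorname{Tr}P_b}$ is a standard Gaussian, independent of the rest of $G$. Fix the rest. The other blocks of $Z$ do not depend on $g$.

If $g<g'$ both satisfy (8), then

$$
P_bX(g')P_b\ge\Big(1+\frac{g'-g}{30d^2}\Big)P_bX(g)P_b.
$$

By the min–max principle, each ordered eigenvalue of the compression of $Z_b$ grows by at least the same factor.

Fix a positive eigenvalue from another block. Consider the values of $g$ that satisfy (8) and place a given ordered eigenvalue within a factor $1+\zeta$ of it. They form a set of diameter at most $30d^2((1+\zeta)^2-1)\le90d^2\zeta$. The Gaussian density is below one, and there are at most $d^2$ pairs of eigenvalues. A union bound gives failure probability at most $0.01$. The assertion is trivial when $z=0$. ∎

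We condition on this event.

### 3. Constructing a nearby product state

Fix a window with projector $R$, and work on its range. Put $Y=(RZR)^{1/2}$ and $\tilde Y=(R\tilde ZR)^{1/2}$. Applying the Araki–Yamagami inequality to $(I\otimes I\otimes X^{1/2})K^\dagger R$ and its estimate gives $\|\tilde Y-Y\|_2\lesssim\eta$.

By (4) and (8), $Y^2\ge W^2/(2m)$ on the window. Operator monotonicity and (7) give

$$
\omega\le6\sqrt{2m}\,Y. \tag{9}
$$

Choose an orthonormal eigenbasis $v_j$ of $Y$, with increasing eigenvalues $y_j$, such that each $v_j$ lies in one block $b(j)$. Order the computed vectors $u_j$ by increasing eigenvalue of $\tilde Y$. For the analysis, give $u_j$ the label $b(j)$.

Let $Y'=\sum_iy_i|u_i\rangle\langle u_i|$. By Hoffman–Wielandt, $\|Y'-Y\|_2\le2\|\tilde Y-Y\|_2$. Thus

$$
\sum_{i,j}(y_i-y_j)^2|\langle u_i,v_j\rangle|^2=\|Y'-Y\|_2^2\lesssim\eta^2.
$$

Lemma 7 implies $|y_i-y_j|\ge\zeta y_j/4$ whenever $b(i)\ne b(j)$. Since $\sum_{i,j}|\langle u_i,v_j\rangle|^2\le d$, Cauchy–Schwarz gives

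$$
\sum_{b(i)\ne b(j)}y_j|\langle u_i,v_j\rangle|^2\le\frac{4\sqrt d}{\zeta}\,\|Y'-Y\|_2\lesssim\eta. \tag{10}
$$

Let $E_b$ and $\tilde E_b$ be the spans of the $v_j$ and of the $u_j$ with label $b$. They have equal dimensions. Let $\tilde P_b$ project onto $\tilde E_b$, and write its restriction to $E_b$ in polar form as $Q_b\Lambda_b$. Here $Q_b:E_b\to\tilde E_b$ is unitary and $0\le\Lambda_b\le I$. For $x\in E_b$,

$$
\langle x,Q_bx\rangle=\langle x,\Lambda_bx\rangle\ge\|\tilde P_bx\|^2,
\qquad\text{so}\qquad
\|Q_bx-x\|^2\le2\|(I-\tilde P_b)x\|^2.
$$

Set $Q=\bigoplus_bQ_b$. Equations (9) and (10) yield

$$
\|(Q-I)\omega^{1/2}\|_2^2\le6\sqrt{2m}\sum_jy_j\|(Q-I)v_j\|^2\lesssim\eta. \tag{11}
$$

We now convert (11) into a bound on the state.

- **Low window.** The operators $a[u]$ are annihilation operators with 1-RDM $\omega$, so Lemma 6(a) applies. In the active setting this holds because the window is orthogonal to its conjugate, on which $Q$ is extended by $\bar Q$.
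- **High window.** The hole modes have 1-RDM $\bar\omega$ and transform by $\bar Q$. Lemma 6(a) applies to them.
- **Middle window.** All the choices above can be made real, and $\omega=I$. Lemma 6(b) applies.

Let $\hat Q$ now denote the product of the Gaussian unitaries from all windows. By the triangle inequality, $\Psi'=\hat Q\Psi$ satisfies $\|\Psi'-\Psi\|^2\lesssim\eta$ for a suitable phase.

The state $\Psi'$ has the form (1) and the same windows as $\Psi$. Its $b$-th block subspace is spanned exactly by the computed vectors with label $b$, together with their conjugates in the active setting. In the passive setting, $\Phi=\hat V^\dagger\Psi'$ therefore proves Proposition 1.

### 4. Pairing and particle numbers in the active setting

The cumulant $K'$ of $\Psi'$ satisfies $\|K'-\tilde K\|_2\lesssim\sqrt\eta$, so this error is at most $\tau/2$ for small $\eta$. By (4), $K'(u_i,u_j)=0$ when the labels differ. Every edge in Step 3 therefore joins equal labels.

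Next, apply (5) to $\Psi'$. Let $B$ be the matrix of $2W'J'$ on the middle window, in the basis $u_i$. It is real and antisymmetric, and its singular values are at least $3/8$. For distinct nonadjacent $i,j$, (5) gives $|B_{ij}|\le(3\tau/2)\sqrt{2m}$.

Suppose a component has odd size. The corresponding principal submatrix of $B$ is antisymmetric of odd order, so it has a unit null vector $x$. At most $m^2$ entries of $B$ lead from this component to its complement. Hence

$$
\|Bx\|\le m\,(3\tau/2)\sqrt{2m}<3/8,
$$

a contradiction. Step 3 thus succeeds and pairs only vectors with equal labels. Consequently, $\Phi=\hat V^\dagger\Psi'$ has the form (2).

It remains to bound the particle number in $T_b$. Suppose $p_b\le k_b/2$; the other case follows by exchanging particles and holes. Diagonalize the 1-RDM of $\psi_b$. At most $4p_b$ of its orbitals have occupation above $\theta$.

The orbitals with occupation below $\theta$ are mapped to low-window modes, with particles mapped to particles. They hold at most $p_b$ particles. The number operator of the low-window modes in $T_b$ does not depend on the basis chosen for them. The remaining modes of $T_b$ number at most $4p_b$. The total particle number is therefore at most $5p_b$. This completes the proof of Proposition 1. ∎

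## Appendix D: Lemmas for the lower bounds

*Proof of Lemma 3.* We treat two factors; the argument for one is the same. We may assume that the algorithm is deterministic and uses rank-one measurement elements. A transcript then has probability $\mathbb E\prod_{t=1}^\nu|f_t(\psi_A,\psi_B)|^2$, where each $f_t$ is a holomorphic polynomial, homogeneous of degree $\ell$ in each argument. With resampling, its probability is $\prod_t\mathbb E|f_t|^2$.

Bombieri's inequality [24], in Gaussian form, states that $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$ for homogeneous holomorphic polynomials of a standard complex Gaussian vector. In dimension $\Delta$, such a vector has a Haar-random direction and an independent length, with

$$
\mathbb E\|z\|^{2j}=(\Delta)_j:=\Delta(\Delta+1)\cdots(\Delta+j-1).
$$

The first transcript probability is therefore at least the second times

$$
\left(\frac{(\Delta)_\ell^{\,\nu}}{(\Delta)_{\ell\nu}}\right)^2\ge e^{-\ell^2\nu^2/\Delta}\ge1-\frac{\ell^2\nu^2}{\Delta}.
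$$

A pointwise bound of this form bounds the total variation distance by $\ell^2\nu^2/\Delta$. ∎

*Proof of Lemma 4.* Suppose a product has factors on at most $m/2$ modes. Then some union $S$ of its factors satisfies $m/4\le|S|\le3m/4$. Mode permutations are Gaussian, so we may take $S$ to be an initial segment in the Jordan–Wigner representation. The fidelity of a state with any product across this cut is at most $(\operatorname{Tr}\rho_S^2)^{1/2}$. It thus suffices to show that all these purities are below $1/4$ after every Gaussian unitary.

Fix the unitary and $S$. Let $P$ project onto the transformed subspace, of dimension $k\ge2^m/m^2$. Then

$$
\mathbb E\operatorname{Tr}\rho_S^2
=\frac{\|\operatorname{Tr}_{S^c}P\|_2^2+\|\operatorname{Tr}_SP\|_2^2}{k(k+1)}
\le\frac{2^{m-|S|}+2^{|S|}}{k}=o(1).
$$

The purity is a $4$-Lipschitz function of the state vector. By Lévy's lemma [25], it exceeds $0.1$ with probability $e^{-\Omega(k)}$. By Lemma 6(b), the Gaussian unitaries have, up to phase, a $0.01$-net in operator norm of size $e^{O(m^2\log m)}$. A union bound over this net and over $|S|$ finishes the proof. ∎

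*Proof of Lemma 5.* Order the modes by pair. The Hilbert space is then a tensor product of $\mu$ sites, each of dimension $4^\ell$. Since the gates are even operators, $\hat h_U=\bigotimes_i\hat h_i$ with independent factors. On the Majorana space $\mathbb R^4\otimes\mathbb R^\ell$ of a site, $\hat h_i$ implements

$$
P\otimes h+(I-P)\otimes I,
$$

where $P$ is a uniformly random rank-two projector on $\mathbb R^4$.

*Step 1: One site.* We construct a subspace $\mathcal G$ that is independent of $P$, is invariant under $\hat h_i$, and has dimension at least two. On it, up to a phase,

$$
\hat h_i=\cos\vartheta\,I+\mathrm i\sin\vartheta\,\Theta,\qquad\sin\vartheta\ge1/\ell. \tag{12}
$$

Here $\Theta$ is a random Hermitian matrix with the same distribution as $-\Theta$, and

$$
\mathbb E|\operatorname{Tr}(\Theta O)|^2\le\tfrac23\|O\|_2^2\quad\text{for every }O. \tag{13}
$$

Choose an orthonormal basis of $\mathbb R^\ell$ in which $h$ is a direct sum of plane rotations with angles in $(0,\pi]$, entries $1$, and at most one entry $-1$. The site space and $\hat h_i$ factorize accordingly. Each cycle of a signed permutation has length at most $\ell$, so all the angles are at least $\pi/\ell$.

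For a plane with angle $\varphi$, define four modes $f_a=(\xi_{a,1}+\mathrm i\xi_{a,2})/\sqrt2$. The corresponding factor is passive in these modes, with one-particle matrix $e^{\pm\mathrm i\varphi P}$. It preserves their vacuum and their one-particle space.

If there is no entry $-1$, take the one-particle space of one plane. Then (12) holds with $\vartheta=\varphi/2$ and $\Theta=\pm(2P-I)$. This matrix has squared Hilbert–Schmidt norm $4$. Its distribution is rotation invariant in the irreducible nine-dimensional space of traceless real symmetric matrices. Hence (13) holds with constant $4/9$.

If there is an entry $-1$, take the two-dimensional even subspace of its factor. The unitary there implements a rotation by $\pi$ in the plane of $P$. Up to a phase, it is a Pauli matrix along a uniformly random axis, because $\mathrm{Spin}(4)$ acts on this subspace as $\mathrm{SU}(2)$. Then (12) holds with $\vartheta=\pi/2$, and (13) holds with constant $2/3$.

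In both cases, complete $\mathcal G$ by taking the vacuum on all other planes and fixed vectors on the trivial factors.

*Step 2: Many sites.* Regard operators on $\mathcal G$ as Hilbert–Schmidt vectors. Equations (12) and (13) give

$$
\mathbb E|\hat h_i\rangle\!\rangle\langle\!\langle\hat h_i|\le a\,|I\rangle\!\rangle\langle\!\langle I|+b\,\mathrm{Id},
\qquad a=\cos^2\vartheta,\quad b=\tfrac23\sin^2\vartheta.
$$

Note that $a+b\le1-1/(3\ell^2)$. Take the tensor product of this inequality over a set $T$ of sites. For every operator $O$ on $\mathcal G^{\otimes T}$,

$$
\mathbb E\Big|\operatorname{Tr}\Big(O\bigotimes_{i\in T}\hat h_i\Big)\Big|^2
\le\sum_{S\subseteq T}a^{|T\setminus S|}b^{|S|}\|\operatorname{Tr}_{T\setminus S}O\|_2^2
\le(a+b)^{|T|}\|O\|_1^2. \tag{14}
$$

Decompose $w=\sum_Tw_T$, where $w_T$ lies in $\mathcal G$ on the sites in $T$ and in $\mathcal G^\perp$ elsewhere. The operator $\hat h_U$ preserves these sectors.

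For each $T$, condition on the unitaries outside $T$, multiply $|w_T\rangle\langle w_T|$ by them, and trace out those sites. This leaves an operator of trace norm at most $\|w_T\|^2$, to which (14) applies. With $P_{\mathcal G}$ the projector onto $\mathcal G$, we obtain

$$
\mathbb E_U|\langle w,\hat h_Uw\rangle|
\le\sum_T\|w_T\|^2\Big(1-\frac1{3\ell^2}\Big)^{|T|/2}
\le\Big\langle w,\Big(I-\frac{P_{\mathcal G}}{6\ell^2}\Big)^{\otimes\mu}w\Big\rangle.
$$

Averaging over $w$ and using $\dim\mathcal G\ge2$ bounds this by

$$
\kappa\Big(1-\frac{1}{3\ell^24^\ell}\Big)^{\mu}\le\kappa\exp\!\left(-\frac{m}{6\ell^24^\ell}\right).\qquad∎
$$
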